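\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}_0}
\newcommand{\Hb}{\overline{H}}

\begin{document}

\title{Non-stationarity as a Testable Path Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen and Wirjanto introduced a set $A$ of stationary paths, and showed that its
members behave well under stationarity tests. We ask whether the other paths can
be rejected. On one hand, we construct a single test, valid at every sample size
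for all real-valued stationary processes, which rejects every path outside $A$
for all sufficiently large samples. More generally, this can be done for every
$G_{\delta\sigma}$ set of paths which is null under all stationary processes,
but not for every such $F_{\sigma\delta}$ set. On the other hand, no sequential
test of level smaller than one rejects all the paths outside $A$.
\end{abstract}

\maketitle

\section{Motivation}

A stationarity test usually comes with two restrictions. Its level is controlled
only over a subclass of the stationary processes, defined by a model or by
conditions on moments and dependence, and its consistency is proved only against
certain kinds of alternatives. This is the case, for instance, for the tests of
\cite{priestley:rao:1969}, \cite{kpss:1992} and \cite{busetti:harvey:2010}.

\cite{shen:wirjanto:2015} proposed a description of stationarity which involves
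no model. They call a path stationary if it meets three conditions: a pattern
which appears once has a positive limiting frequency, no mass escapes to
infinity, and the process defined by the limiting frequencies is ergodic. The set
$A$ of these paths has probability one under every stationary process. Moreover,
under mild conditions, a test of size $\alpha$ applied to a moving window of a
path in $A$ rejects with frequency at most $\alpha$. They interpret stationarity
tests as ways of checking whether a path belongs to $A$.

This raises the converse question. \emph{Is there a stationarity test which
rejects every path outside $A$?} Moving windows of fixed length are of no help,
since the frequency bound just mentioned turns out to hold for all paths (see
Section 2). We therefore let the sample grow. Two examples show what such a test
has to notice.

\begin{example}\label{ex:ergodic}
Toss coins independently, with a probability of heads which alternates between
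$1/3$ and $2/3$ over consecutive blocks of lengths $1,2,3,\dots$. Almost surely
every pattern has a positive limiting frequency. The path is outside $A$ only
because these frequencies define a mixture of two i.i.d.\ processes.
\end{example}

\begin{example}\label{ex:tight}
Take an i.i.d.\ sequence with full support in $\N$. Independently for each $i$,
with probability $1/2$, replace its $i$-th term by an integer $k_i$, where
$k_i\to\infty$. Half of the mass escapes to infinity, so the path is almost
surely outside $A$. The escape can be slower than any rate chosen in advance.
\end{example}

The test must eventually reject these paths, while keeping its level under all
stationary processes, including those which switch regimes or climb at many
different time scales.

The closest earlier results come from upcrossing inequalities. The inequality of
\cite{bishop:1966} bounds the oscillations of ergodic averages uniformly over
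stationary processes, and hence gives a test against the paths with divergent
frequencies. \cite{vyugin:1998} used it in this way for individual random
sequences; see also \cite{bienvenu:2011} for tests relative to classes of
measures. \cite{kalikow:weiss:1999} obtained exponential bounds, and
\cite{hochman:2009} treated the subadditive and Shannon--McMillan--Breiman
theorems. Each such inequality concerns one limit theorem, and the resulting test
is sequential: once it rejects, the decision is final. \cite{ruf:2023} study
sequential rejection of individual paths for general composite hypotheses, and
show that it may be impossible even for a set which is null under every law in
the hypothesis. Criteria for the existence of consistent tests are given by
\cite{dembo:peres:1994} and \cite{ramdas:2026} for i.i.d.\ data, and by
\cite{ryabko:2012} for ergodic processes. In these three works the alternatives
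are themselves stationary.

Our goal is to answer the question affirmatively, and to find out how far the
answer extends. We show that a set of paths which is null under all stationary
processes can be rejected at any prescribed level as soon as it is a
$G_{\delta\sigma}$ set. This covers the complement of $A$. It also covers the
exceptional set of any almost sure limit theorem for continuous statistics of
stationary processes, whether or not an upcrossing inequality is available. The
result is sharp in two ways. It fails for $F_{\sigma\delta}$ sets, and the test
for $A$ cannot be made sequential. In particular, this test cannot be assembled
from the sequential tests described above.

Section 2 recalls the set $A$ and defines what it means to detect a set of paths.
Section 3 proves the general theorem and its failure for $F_{\sigma\delta}$ sets.
Section 4 applies the theorem to $A$ and deals with sequential tests.

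\section{Basic Set-up}

Let $H=\R^{\N_0}$ carry the product topology, let $\theta$ be the shift, and let
$\PP$ be the set of all stationary probability measures on $H$. A Borel set $B$
is \textbf{null} if $P(B)=0$ for all $P\in\PP$. By the ergodic decomposition it
suffices to check this for ergodic $P$. A $G_\delta$ set is a countable
intersection of open sets, and a $G_{\delta\sigma}$ set is a countable union of
$G_\delta$ sets. Their complements are the $F_\sigma$ and $F_{\sigma\delta}$
sets. A Borel set or function is \textbf{local} if it depends on finitely many
coordinates. We write
$$
M_mf(\x)=\frac1m\sum_{i=0}^{m-1}f(\theta^i\x).
$$

A box is a set $\I=\{\x\in H:x_0\in I_0,\dots,x_{k-1}\in I_{k-1}\}$, where the
$I_j$ are non-empty open intervals. In the terminology of
\cite{shen:wirjanto:2015}, a path $\x$ has \textbf{Property E} if
$M_m\one_\I(\x)$ has a positive limit for every box which contains some
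$\theta^t\x$. It has \textbf{Property T} if the limiting frequency of
$\{|x_i|<K\}$ tends to $1$ as $K\to\infty$. The set $A$ consists of the paths
with these two properties for which there is an ergodic $P\in\PP$ satisfying
$$
\lim_{m\to\infty}M_m\one_\I(\x)=P(\I)\quad\text{for every box }\I.
$$

\begin{definition}
A \textbf{test} is a sequence of Borel critical regions $C_n\subseteq H$,
$n\in\N$, where $C_n$ depends only on $x_0,\dots,x_{n-1}$. It has \textbf{level}
$\alpha$ if $P(C_n)\le\alpha$ for all $n$ and all $P\in\PP$. It \textbf{detects}
a set $B$ if every $\x\in B$ belongs to $C_n$ for all sufficiently large $n$. It
is \textbf{sequential} if $C_1\subseteq C_2\subseteq\cdots$.
\end{definition}

Let $\kappa(B)$ be the infimum of the levels of the tests which detect $B$. We
call $B$ \textbf{detectable} if $\kappa(B)=0$. The function $\kappa$ is monotone.
It is also countably subadditive, since one can take the union of the critical
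regions at each sample size. For Borel $B$, Fatou's lemma gives
\begin{equation}\label{e:fatou}
\kappa(B)\ge\sup_{P\in\PP}P(B).
\end{equation}

To bound $\kappa$ from above we need not keep track of the sample sizes. If $R_n$
are local sets and every $\x\in B$ is in $R_n$ for all large $n$, then
\begin{equation}\label{e:local}
\kappa(B)\le\limsup_{n\to\infty}\,\sup_{P\in\PP}P(R_n).
\end{equation}
Indeed, fix $n_0$ and let $j(n)$ be the largest $j\in[n_0,n]$ such that $R_j$
depends only on the first $n$ coordinates. Put $C_n=R_{j(n)}$, or
$C_n=\emptyset$ if there is no such $j$. Since $j(n)\to\infty$, this test detects
$B$. Letting $n_0\to\infty$ gives \eqref{e:local}.

Finally, for a finite word $w$ of length $|w|$, let $w^\infty$ be its periodic
extension. A uniformly distributed shift of $w^\infty$ is stationary. Therefore
\begin{equation}\label{e:periodic}
|\{0\le i<|w|:\theta^iw^\infty\in C\}|\le |w|\sup_{P\in\PP}P(C)
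\end{equation}
for every Borel set $C$. Take $C=C_n$ for a test of level $\alpha$, and let $w$
run through the initial segments of an arbitrary path. We see that the rejected
windows of length $n$ have upper density at most $\alpha$, whether the path is in
$A$ or not.

\section{Coverage of Null Sets by Critical Regions}

The following theorem shows that the obvious lower bound \eqref{e:fatou} is exact
for $G_\delta$ sets.

\begin{theorem}\label{t:main}
If $G\subseteq H$ is a $G_\delta$ set, then
$$
\kappa(G)=\sup_{P\in\PP}P(G).
$$
Consequently, every null $G_{\delta\sigma}$ set is detectable.
\end{theorem}

For a single measure $P$, the analogous statement is just outer regularity: write
$G$ as a decreasing intersection of open sets $U_K$, and use one $U_K$ whose
probability is close to $P(G)$. Here the right $K$ depends on the unknown $P$, so
it must be chosen from the frequencies along the path. Three lemmas make this
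possible. The first two detect the paths whose frequencies are misleading, and
the third shows that choosing $K$ from the data costs nothing in level.

Let $\Hb=[-\infty,\infty]^{\N_0}$, a compact metrizable space. Fix a countable
set $\mathcal F$ of local continuous functions from $\Hb$ to $[0,1]$ which is
uniformly dense among all continuous functions from $\Hb$ to $[0,1]$. Call
$\x\in H$ \textbf{regular} if $M_mf(\x)$ converges for every $f\in\mathcal F$.
The measures $\frac1m\sum_{i<m}\delta_{\theta^i\x}$ then converge weakly to a
shift invariant probability measure $\mu_\x$ on $\Hb$.

The first lemma is the known application of Bishop's inequality.

\begin{lemma}\label{l:regular}
The set of paths which are not regular is detectable.
\end{lemma}

\begin{proof}
By \cite{bishop:1966} (see also \cite{hochman:2009}, Section 1), the averages of
a stationary sequence with values in $[0,1]$ make $k$ or more upcrossings of
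$[a,b]\subset(0,1)$ with probability at most $1/(k(b-a))$. Apply \eqref{e:local}
to the event that $M_1f,\dots,M_nf$ make at least $k$ upcrossings, and let
$k\to\infty$. This shows that
$\{\liminf_m M_mf<a<b<\limsup_m M_mf\}$ is detectable. Now take the union over
$f\in\mathcal F$ and rational $a<b$.
\end{proof}

The next lemma is the main step. It says that a failure of the monotone
convergence theorem along the path can be detected. As in
\cite{kalikow:weiss:1999} and \cite{hochman:2009}, the proof counts starting
points on a fixed path by means of nested coverings. The new difficulty is that
different starting points use different functions.

\begin{lemma}\label{l:monotone}
Let $f_1\le f_2\le\cdots$ be local functions from $H$ to $[0,1]$, with pointwise
limit $f$. Then the set
$$
\Big\{\x:\ \sup_K\,\limsup_{m\to\infty}M_mf_K(\x)<\limsup_{m\to\infty}M_mf(\x)\Big\}
$$
is detectable.
\end{lemma}

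\begin{proof}
By countable subadditivity, it suffices to fix $0<a<b<1$ and to consider the set
$B$ on which the left side is smaller than $a$ and the right side is larger than
$b$. Choose $\eta\in(0,b)$ such that
$$
\rho:=\frac{a}{b-\eta}+\eta<1 .
$$
Fix $k\in\N$. Let $R_n$ be the set of paths $\x$ for which there are positive
integers $m_0,\dots,m_k\le n$, $K_1,\dots,K_k$ and $u_1,\dots,u_k$ such that, for
$r=1,\dots,k$,
\begin{align}
&\max(m_{r-1},K_r)\le u_r\le\eta\sqrt{m_r},\label{e:gap}\\
&M_{m_{r-1}}f_{K_r}(\x)\ge b,\label{e:high}\\
&M_mf_{K_r}(\x)\le a\quad\text{for all }u_r\le m\le 2n.\label{e:low}
\end{align}
All these integers are at most $n$, so $R_n$ is local.

Let $\x\in B$. Choose $m_0$ with $M_{m_0}f(\x)>b$. Given $m_{r-1}$ with
$M_{m_{r-1}}f(\x)>b$, choose $K_r$ so large that \eqref{e:high} holds. Next
choose $u_r\ge\max(m_{r-1},K_r)$ such that $M_mf_{K_r}(\x)\le a$ for all
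$m\ge u_r$, and then $m_r\ge u_r^2/\eta^2$ with $M_{m_r}f(\x)>b$. Thus
$\x\in R_n$ for all $n\ge m_k$. As $k$ is arbitrary, the lemma will follow from
\eqref{e:local} once we prove
\begin{equation}\label{e:ladder}
P(R_n)\le2\rho^k\quad\text{for all $n$ and all }P\in\PP .
\end{equation}

Fix any $\x\in H$, and let $E=\{0\le t<n:\theta^t\x\in R_n\}$. By stationarity,
\eqref{e:ladder} follows if we always have $|E|\le2n\rho^k$. For each $t\in E$
choose integers $m_r(t),K_r(t),u_r(t)$ as above for the path $\theta^t\x$. All
intervals in the rest of the proof are intervals of integers. Put
$$
W_r(t)=\big[t,\,t+\lfloor\eta\, m_r(t)\rfloor\big],\qquad
V_r=\bigcup_{t\in E}W_r(t).
$$
Then $E\subseteq V_0\subseteq\dots\subseteq V_k\subseteq[0,2n)$. Hence it is
enough to show, for $1\le r\le k$ and every maximal interval $J$ of $V_r$, that
\begin{equation}\label{e:contract}
|V_{r-1}\cap J|\le\rho|J| .
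\end{equation}

For $t\in E\cap J$ we have $W_r(t)\subseteq J$, so $\eta\,m_r(t)<|J|$. Let
$u=\max_{t\in E\cap J}u_r(t)$. By \eqref{e:gap},
\begin{equation}\label{e:u}
u^2\le\eta|J| .
\end{equation}
The left endpoint $t_1$ of $J$ is in $E$. Given $t_j$, let $t_{j+1}$ be the first
$t>t_j$ in $E\cap J$ with $K_r(t)>K_r(t_j)$, if there is one. Since $K_r(t)\le u$
on $E\cap J$, there are at most $u$ such record times. They divide $J$ into at
most $u$ intervals, each starting at a record time. Let $S$ be the one starting
at $t_j$, and put $v_i=f_{K_r(t_j)}(\theta^i\x)$ for $i\ge0$. We claim that
\begin{equation}\label{e:segment}
|V_{r-1}\cap S|\le\frac{a}{b-\eta}|S|+u .
\end{equation}

This is clear if $|S|<u$. Otherwise $u_r(t_j)\le|S|\le2n$, and \eqref{e:low}
gives $\sum_{i\in S}v_i\le a|S|$. Let $s\in V_{r-1}\cap S$. Then
$s\in W_{r-1}(t)$ for some $t\in E\cap J$ with $t\le s$. By the definition of the
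record times, $K_r(t)\le K_r(t_j)$. Write $m=m_{r-1}(t)\le u$. From
\eqref{e:high}, the monotonicity of $f_K$ in $K$, and $s-t\le\eta m<m$, we obtain
$$
\sum_{i=s}^{t+m-1}v_i\ge bm-\eta m\ge(b-\eta)(t+m-s).
$$
Thus every point of $V_{r-1}\cap S$ is the left endpoint of an interval of length
at most $u$ over which $v$ has average at least $b-\eta$. Select the interval of
the first such point, then that of the first point not yet covered, and so on.
The selected intervals are disjoint and cover $V_{r-1}\cap S$. All of them except
possibly the last are contained in $S$. Since $v\ge0$, those contained in $S$
have total length at most $a|S|/(b-\eta)$. This proves \eqref{e:segment}.

Summing \eqref{e:segment} over the at most $u$ intervals $S$ and using
\eqref{e:u} gives \eqref{e:contract}.
\end{proof}

Notice that \eqref{e:low} is required up to the current horizon. A rejection can
therefore be withdrawn when more data arrive. Theorem \ref{t:sequential} will
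show that this cannot be avoided.

\begin{lemma}\label{l:rare}
Let $U_1\supseteq U_2\supseteq\cdots$ be open subsets of $H$, and let $c>0$. Let
$B$ be the set of $\x\in\bigcap_KU_K$ such that
$\limsup_mM_m\one_{U_K}(\x)<c$ for some $K$. Then $\kappa(B)\le c$.
\end{lemma}

\begin{proof}
Write $U_K$ as an increasing union of local sets $L_{K,n}$, $n\in\N$. Replacing
$L_{K,n}$ by $L_{1,n}\cap\dots\cap L_{K,n}$, we may assume that these sets
decrease in $K$. Let $R_n$ be the set of $\x$ such that, for some $K\le n^{1/3}$,
$$
\x\in L_{K,n}\quad\text{and}\quad
M_m\one_{L_{K,n}}(\x)\le c\ \text{ for all }n^{1/3}\le m\le n .
$$
This set is local, and every $\x\in B$ belongs to it for all large $n$.

Fix any $\x\in H$, let $E=\{0\le t<n:\theta^t\x\in R_n\}$, and choose a
corresponding $K(t)$ for each $t\in E$. Suppose that $E\ne\emptyset$. Let
$t_1=\min E$, and let $t_{j+1}$ be the first $t>t_j$ in $E$ with $K(t)<K(t_j)$,
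if there is one. These times divide $[t_1,n)$ into at most $n^{1/3}$ intervals.
If $S$ is the interval starting at $t_j$, then $\theta^t\x\in L_{K(t_j),n}$ for
every $t\in E\cap S$. Hence $|E\cap S|\le c|S|$, unless $|S|<n^{1/3}$. It follows
that $|E|\le cn+n^{2/3}$. By stationarity $P(R_n)\le c+n^{-1/3}$ for all
$P\in\PP$, and \eqref{e:local} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $c>\sup_{P\in\PP}P(G)$. We first check that $\mu(G)<c$ for every shift
invariant probability measure $\mu$ on $\Hb$. In $\Hb$ we have
$H\subseteq\theta^{-1}H$, and these two sets have the same measure. Therefore the
restriction of $\mu$ to $H$ is shift invariant. It equals $\mu(H)P$ for some
$P\in\PP$, and so $\mu(G)<c$.

Since $H$ is a $G_\delta$ subset of $\Hb$, we can write $G=\bigcap_KU_K$ with
$U_K$ open in $\Hb$ and decreasing. Each $\one_{U_K}$ is the increasing limit of
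local continuous functions $f_{K,l}:\Hb\to[0,1]$, $l\in\N$. For regular $\x$,
$$
\sup_l\lim_{m\to\infty}M_mf_{K,l}(\x)=\sup_l\int f_{K,l}\,d\mu_\x=\mu_\x(U_K).
$$
Apply Lemma \ref{l:monotone} once for each $K$. Together with Lemma
\ref{l:regular}, this gives a detectable set $B'$ such that every $\x\notin B'$
is regular and satisfies
$$
\limsup_{m\to\infty}M_m\one_{U_K}(\x)\le\mu_\x(U_K)\quad\text{for all }K .
$$
As $K\to\infty$, the right side decreases to $\mu_\x(G)<c$. Lemma \ref{l:rare},
applied to the sets $U_K\cap H$, now gives $\kappa(G\setminus B')\le c$. Hence
$\kappa(G)\le c$, which together with \eqref{e:fatou} proves the formula. The
last assertion follows by countable subadditivity.
\end{proof}

One might expect that every null Borel set is detectable. However, Theorem
\ref{t:main} already reaches the last class of the Borel hierarchy for which this
is true.

\begin{theorem}\label{t:sharp}
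For every $\alpha\in(0,1)$ there is a null $F_{\sigma\delta}$ set of binary paths
which is not detected by any test of level $\alpha$.
\end{theorem}

\begin{proof}
We encode each test by an irrational frequency $\beta$, and select one path of
frequency $\beta$ which escapes that test.

Let $\Omega=\{0,1\}^{\N_0}$, and let $\mathcal O_n$ be the finite family of the
subsets of $\Omega$ which depend only on the first $n$ coordinates. Take a Cantor
set $D\subset(0,1)$ of irrational numbers, and a homeomorphism
$\beta\mapsto(O^\beta_n)_{n\in\N}$ from $D$ onto $\prod_n\mathcal O_n$. Each
$O_n^\beta$ is locally constant in $\beta$. Define
$$
Z_\beta=\{\x\in\Omega:|x_t+\dots+x_{t+m-1}-m\beta|\le1
\text{ for all }t\ge0,\ m\ge1\}
$$
and $Z=\bigcup_{\beta\in D}Z_\beta$. The set
$\{(\beta,\x):\beta\in D,\ \x\in Z_\beta\}$ is compact, and the sets $Z_\beta$
are disjoint. Thus $Z$ is compact, and the frequency $\beta(\x)$ is continuous on
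$Z$. Let $P_\beta$ be the law of
$$
X_i=\lfloor(i+1)\beta+\Phi\rfloor-\lfloor i\beta+\Phi\rfloor,\qquad i\in\N_0,
$$
where $\Phi$ is uniform on $[0,1)$. Then $P_\beta\in\PP$ and
$P_\beta(Z_\beta)=1$. By dominated convergence, $P_\beta(L)$ is continuous in
$\beta$ for each local $L\subseteq\Omega$.

Write $O^\beta[n,n')=\bigcup_{n\le l<n'}O^\beta_l$. Put $n_1=1$, and let
$n_{j+1}=n_{j+1}(\beta)$ be the least $n>n_j$ such that
\begin{equation}\label{e:choice}
P_\beta\big(O^\beta[n_j,n')\big)\le
P_\beta\big(O^\beta[n_j,n)\big)+(1-\alpha)2^{-j-1}\quad\text{for all }n'>n .
\end{equation}
Define the local sets $Y^\beta_J=\bigcap_{j\le J}O^\beta[n_j,n_{j+1})$ and the
compact sets $Y^\beta=Z_\beta\cap\bigcap_JY_J^\beta$. Let $B$ consist of the
lexicographically least element of each non-empty $Y^\beta$.

Firstly, $B$ is an $F_{\sigma\delta}$ set. For prescribed values of $n_j$ and
$n$, condition \eqref{e:choice} defines a closed set of $\beta$. Prescribing
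$n_2,\dots,n_{J+1}$ and the sets $O_l^\beta$, $l<n_{J+1}$, therefore defines a
finite intersection of open and closed subsets of $D$. Consequently, for each
$J$, the space $D$ is a countable union of $F_\sigma$ sets on each of which
$Y_J^\beta$ is constant. Also, for a fixed local $L\subseteq\Omega$, the set
$\{\beta:Z_\beta\cap L=\emptyset\}$ is open, because its complement is a
continuous image of the compact set $Z\cap L$. Let $[w]$ be the set of binary
paths beginning with the word $w$. By compactness, a path $\x\in Z$ is in $B$ if
and only if
\begin{enumerate}
\item $\x\in Y_J^{\beta(\x)}$ for every $J$; and
\item for every binary word $w$, possibly empty, either $\x\notin[w1]$, or
$[w0]\cap Z_{\beta(\x)}\cap Y_J^{\beta(\x)}=\emptyset$ for some $J$.
\end{enumerate}
These are countably many conditions, and each defines an $F_\sigma$ subset of
$Z$.

Secondly, $B$ is null. Suppose that $\theta^i\x$ and $\theta^j\x$ are both in
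$B$, with $i<j$. They belong to the same $Z_\beta$, so they are equal. Then
$\theta^i\x$ is periodic, which is impossible since $\beta$ is irrational. Hence
the sets $\theta^{-i}B$, $i\in\N_0$, are disjoint. Under a stationary measure
they have equal probabilities, which must be zero.

Finally, let $(C_n)$ be a test of level $\alpha$. Choose $\beta$ such that
$O_n^\beta=\Omega\setminus C_n$ for all $n$. Then
$P_\beta(O_n^\beta)\ge1-\alpha$, so $O=\limsup_nO_n^\beta$ satisfies
$P_\beta(O)\ge1-\alpha$. By \eqref{e:choice},
$$
P_\beta\big(O\setminus O^\beta[n_j,n_{j+1})\big)\le(1-\alpha)2^{-j-1},
\qquad j\in\N .
$$
Thus $P_\beta(Y^\beta)\ge(1-\alpha)/2>0$. The least element of $Y^\beta$ belongs
to $B$, and it lies outside $C_n$ for infinitely many $n$.
\end{proof}

\section{Results of Stationarity Tests Applied to Paths outside $A$}

We now return to the question raised in Section 1. The answer can be stated for
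all levels at once, in terms of $p$-values.

\begin{theorem}\label{t:A}
There are Borel functions $p_n:\R^n\to[0,1]$, $n\in\N$, such that:
\begin{enumerate}
\item for every stationary process $\mathbf X$, every $n$ and every
$\alpha\in(0,1)$,
$$
P\big(p_n(X_0,\dots,X_{n-1})\le\alpha\big)\le\alpha;
$$
\item for every path $\x\notin A$, $\ \lim_{n\to\infty}p_n(x_0,\dots,x_{n-1})=0$.
\end{enumerate}
\end{theorem}

Part (1) needs no assumption on moments, mixing or ergodicity, and part (2) has
no exceptional set. In particular, the power tends to one against every process
whose paths are almost surely outside $A$, such as those of Examples
\ref{ex:ergodic} and \ref{ex:tight}. The theorem is an existence result: it gives
no bound on the sample size needed to reject a particular path.

To apply Theorem \ref{t:main} we need the following proposition. Some care is
required, because $A$ is defined through uncountably many boxes, whose indicators
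are discontinuous.

\begin{proposition}\label{p:class}
The set $H\setminus A$ is contained in a null $G_{\delta\sigma}$ set.
\end{proposition}

\begin{proof}
Let $F_m$ be the empirical distribution function of $x_0,\dots,x_{m-1}$. Call a
box rational if its intervals are bounded and have rational endpoints. For such a
box $\I$, let $\varphi_\I:\Hb\to[0,1]$ be a continuous function whose restriction
to $H$ is positive exactly on $\I$, for instance a product of tent functions. Let
$B_1$ be the set of paths which are not regular, and define
\begin{align*}
B_2&=\bigcup_{q\in\N}\bigcap_{N\in\N}\bigcup_{m,m'\ge N}
 \big\{\|F_m-F_{m'}\|_\infty>1/q\big\},\\
B_3&=\bigcup_{\I\text{ rational}}\ \bigcup_{t\in\N_0}
 \Big(\theta^{-t}\I\cap\big\{\liminf_{m\to\infty}M_m\varphi_\I=0\big\}\Big),\\
B_4&=\bigcup_{f\in\mathcal F}\bigcup_{q\in\N}\bigcap_{N\in\N}
 \Big\{\limsup_{m\to\infty}\big[M_m\big((M_Nf)^2\big)-(M_mf)^2\big]\ge1/q\Big\}.
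\end{align*}

For continuous functions $g_m$, the sets $\{\limsup_m g_m\ge c\}$ and
$\{\liminf_m g_m\le c\}$ are $G_\delta$ sets. Hence $B_1$, $B_3$ and $B_4$ are
$G_{\delta\sigma}$ sets. The function $|F_m-F_{m'}|$ is a right-continuous step
function, so it attains its maximum at a point different from all the
observations involved. Its value at that point is unchanged by small
perturbations of these observations. Thus the innermost sets in $B_2$ are open,
and $B_2$ is a $G_{\delta\sigma}$ set too.

Let $P\in\PP$ be ergodic. The pointwise ergodic theorem gives $P(B_1)=0$. It also
gives $P(B_2)=0$, since the usual proof of the Glivenko--Cantelli theorem needs
only the strong law for half-lines. A box with $P(\I)=0$ is almost surely never
visited, while if $P(\I)>0$, then $M_m\varphi_\I\to\int\varphi_\I\,dP>0$ almost
surely. So $P(B_3)=0$. The bracket in $B_4$ converges almost surely to
$\operatorname{Var}_P(M_Nf)$, which tends to $0$ as $N\to\infty$. So $P(B_4)=0$.
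Hence all four sets are null.

It remains to show that a path $\x$ outside the four sets belongs to $A$. Since
$\x\notin B_1$, the measure $\mu=\mu_\x$ is defined. Since $\x\notin B_2$, the
functions $F_m$ converge uniformly. Their limit is the distribution function of a
probability measure $\nu$ on $\R$, and the frequency of every interval, with or
without its endpoints, converges to its $\nu$-measure. Every one-dimensional
marginal of $\mu$ is then equal to $\nu$. Thus $\mu\in\PP$, and Property T holds.

Given a box $\I$ and $\epsilon>0$, choose compact intervals $J_j\subset I_j$ with
$\sum_j\nu(I_j\setminus J_j)<\epsilon$. Let $\mathbf J$ be the corresponding
closed subset of $\I$. The portmanteau theorem gives
\begin{align*}
\mu(\I)&\le\liminf_{m\to\infty}M_m\one_\I(\x)
 \le\limsup_{m\to\infty}M_m\one_\I(\x)\\
&\le\limsup_{m\to\infty}M_m\one_{\mathbf J}(\x)+\epsilon\le\mu(\I)+\epsilon .
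\end{align*}
Hence $M_m\one_\I(\x)\to\mu(\I)$ for every box. If $\theta^t\x\in\I$, then
$\theta^t\x$ lies in a rational box $\I'\subseteq\I$. Since $\x\notin B_3$, we
have $\mu(\I)\ge\int\varphi_{\I'}\,d\mu>0$. This is Property E.

Lastly, $\x\notin B_4$ means that $\inf_N\operatorname{Var}_\mu(M_Nf)=0$ for
every $f\in\mathcal F$. The functions $f$ and $M_Nf$ have the same conditional
expectation given the invariant $\sigma$-field, so this conditional expectation
is constant. As the linear span of $\mathcal F$ is dense in $L^2(\mu)$, the
measure $\mu$ is ergodic. Therefore $\x\in A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:A}]
By Proposition \ref{p:class} and Theorem \ref{t:main}, for each $j\in\N$ there is
a test $(C_n^j)_{n\in\N}$ of level $2^{-j-1}$ which detects $H\setminus A$. Put
$$
p_n(x_0,\dots,x_{n-1})=\inf\{2^{-j}:\x\in C_n^j\},
$$
with $\inf\emptyset=1$. Part (2) is immediate. For part (1), let $j_0$ be the
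least $j$ with $2^{-j}\le\alpha$. The event $\{p_n\le\alpha\}$ is contained in
$\bigcup_{j\ge j_0}C_n^j$, whose probability is at most $2^{-j_0}\le\alpha$.
\end{proof}

No test can detect $H\setminus A$ without also detecting some paths in $A$.
Indeed, the closed sets $\{0,1\}^{\N_0}\cap\bigcap_{n\ge N}C_n$, $N\in\N$, must
cover the binary paths with divergent averages, which form a residual subset of
$\{0,1\}^{\N_0}$. By Baire's theorem one of them contains a cylinder, hence a
periodic path, and periodic paths are in $A$.

The tests above may change their decision many times before they settle. We next
show that they cannot be replaced by a stopping rule.

\begin{theorem}\label{t:sequential}
For every sequential test of level $\alpha<1$ there is a path $\x\in\N^{\N_0}$
which is never rejected, although
\begin{equation}\label{e:escape}
\limsup_{m\to\infty}\frac{|\{i<m:x_i>K\}|}{m}\ge\frac14
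\quad\text{for every }K\in\N .
\end{equation}
In particular, $\x$ does not have Property T, and $\x\notin A$.
\end{theorem}

The paths in $H$ satisfying \eqref{e:escape} form a null $G_\delta$ set, so
Theorem \ref{t:main} has no sequential version either. In the language of
\cite{ruf:2023}, the set $H\setminus A$ has inverse capital measure one for the
hypothesis of stationarity, although $\kappa(H\setminus A)=0$.

The proof uses the variational principle of \cite{ekeland:1974}: if $\Psi$ is
continuous and bounded below on a Banach space and $\epsilon>0$, there is a point
$\gamma$ such that $\Psi(\gamma+h)\ge\Psi(\gamma)-\epsilon\|h\|$ for all $h$. The
way we use it is borrowed from the construction by \cite{israel:1975} of
interactions whose equilibrium states have prescribed features.

\begin{proof}[Proof of Theorem \ref{t:sequential}]
All words in this proof are non-empty and have letters in $\N$. Call a word of
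length $n$ rejected if the paths beginning with it are in $C_n$. Since the test
is sequential, every extension of a rejected word is rejected. Call a position
rejected in $w$ if the suffix of $w$ starting there is rejected. Such a position
remains rejected when letters are added to either end of $w$. Let $r(w)$ be the
number of positions rejected in $w$. By \eqref{e:periodic} with
$C=\bigcup_nC_n$,
\begin{equation}\label{e:r}
r(w)\le\alpha|w| .
\end{equation}

For a convergent real sequence $\gamma=(\gamma(k))_{k\in\N}$, define
$$
s_\gamma(w)=\frac1{|w|}\Big(r(w)+\sum_{i=1}^{|w|}\gamma(w(i))\Big),\qquad
\Lambda(\gamma)=\sup_ws_\gamma(w),
$$
where $w(i)$ is the $i$-th letter of $w$. The function $\Lambda$ is finite and
Lipschitz in the supremum norm. Words of one letter show that
$\Psi(\gamma):=\Lambda(\gamma)-\lim_k\gamma(k)\ge0$. Ekeland's principle, with
$\epsilon=1/4$, gives a sequence $\gamma$ such that
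$$
\Lambda(\gamma+t\one_{[j,\infty)})\ge\Lambda(\gamma)+\tfrac34t
\quad\text{for all }t>0\text{ and }j\in\N .
$$
Fix this $\gamma$, write $\Lambda=\Lambda(\gamma)$, and put
$t_j=(1-\alpha)4^{-j}$. For each $j$ there is a word $w_j$ with
$s_\gamma(w_j)+t_jq_j\ge\Lambda+t_j/2$, where $q_j$ is the proportion of its
letters which are at least $j$. Since $s_\gamma(w_j)\le\Lambda$ and $q_j\le1$,
\begin{equation}\label{e:words}
q_j\ge\tfrac12\qquad\text{and}\qquad s_\gamma(w_j)\ge\Lambda-t_j .
\end{equation}

Let $v_1=w_1$, and let $v_{j+1}$ consist of $|w_{j+1}|$ copies of $v_j$ followed
by $|v_j|$ copies of $w_{j+1}$. These two parts have equal lengths. Thus $v_j$ is
a concatenation of copies of $w_1,\dots,w_j$, in which the copies of $w_i$ occupy
a proportion $\lambda_i\le2^{i-j}$ of the positions, and $\lambda_1=2^{1-j}$.
Call a position marked if it lies in one of these copies of $w_1$.

Suppose that every marked position is rejected in $v_j$. By \eqref{e:r}, at least
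a proportion $1-\alpha$ of them are not rejected within their own copy of $w_1$.
Using \eqref{e:words}, we obtain
\begin{align*}
s_\gamma(v_j)&\ge\sum_{i=1}^j\lambda_is_\gamma(w_i)+(1-\alpha)\lambda_1\\
&\ge\Lambda+(1-\alpha)2^{-j}\Big(2-\sum_{i=1}^j2^{-i}\Big)>\Lambda ,
\end{align*}
which contradicts the definition of $\Lambda$.

Therefore the set $\mathcal S_j$ of the suffixes of $v_j$ which start at a marked
position and are not rejected is finite and non-empty. A marked position of
$v_{j+1}$ lies in a copy of $v_j$, so every word in $\mathcal S_{j+1}$ has a
prefix in $\mathcal S_j$. By K\"onig's lemma there are words
$y_j\in\mathcal S_j$, each a prefix of the next. For $j\ge2$ the word $y_j$
contains the whole second half of $v_j$. Hence $|y_j|\to\infty$, and by
\eqref{e:words} at least a quarter of the letters of $y_j$ are at least $j$. The
path which extends all the $y_j$ satisfies \eqref{e:escape} and is never
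rejected.
\end{proof}

We close with an application of Theorem \ref{t:main} to properties which are not
part of the definition of $A$.

\begin{example}
Let $T_n:\R^n\to\R$ be continuous statistics such that $T_n(X_0,\dots,X_{n-1})$
converges almost surely to a finite limit for every stationary process. The paths
along which $(T_n)$ is not a Cauchy sequence form a null $G_{\delta\sigma}$ set,
which is therefore detectable. Given countably many such sequences of statistics,
the $p$-values in Theorem \ref{t:A} can be chosen so that they also tend to zero
on every path along which one of these sequences fails to converge. For paths over
a fixed finite alphabet, the continuity assumption holds automatically.
\end{example}

\begin{thebibliography}{99}

\bibitem[Bienvenu et al.(2011)]{bienvenu:2011}{\sc Bienvenu, L., G\'acs, P.,
Hoyrup, M., Rojas, C. and Shen, A.} (2011): Algorithmic tests and randomness with
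respect to a class of measures. arXiv:1103.1529.

\bibitem[Bishop(1966)]{bishop:1966}{\sc Bishop, E.} (1966): An upcrossing
inequality with applications. {\em Michigan Mathematical Journal\/}, 13, 1-13.

\bibitem[Busetti and Harvey(2010)]{busetti:harvey:2010}{\sc Busetti, F. and
Harvey, A.C.} (2010): Tests of strict stationarity based on quantile indicators.
{\em Journal of Time Series Analysis\/}, 31, 435-450.

\bibitem[Dembo and Peres(1994)]{dembo:peres:1994}{\sc Dembo, A. and Peres, Y.}
(1994): A topological criterion for hypothesis testing. {\em Annals of
Statistics\/}, 22, 106-117.

\bibitem[Ekeland(1974)]{ekeland:1974}{\sc Ekeland, I.} (1974): On the variational
principle. {\em Journal of Mathematical Analysis and Applications\/}, 47,
324-353.

\bibitem[Hochman(2009)]{hochman:2009}{\sc Hochman, M.} (2009): Upcrossing
inequalities for stationary sequences and applications. {\em Annals of
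Probability\/}, 37, 2135-2149.

\bibitem[Israel(1975)]{israel:1975}{\sc Israel, R.B.} (1975): Existence of phase
transitions for long-range interactions. {\em Communications in Mathematical
Physics\/}, 43, 59-68.

\bibitem[Kalikow and Weiss(1999)]{kalikow:weiss:1999}{\sc Kalikow, S. and Weiss,
B.} (1999): Fluctuations of ergodic averages. {\em Illinois Journal of
Mathematics\/}, 43, 480-488.

\bibitem[Kwiatkowski et al.(1992)]{kpss:1992}{\sc Kwiatkowski, D., Phillips,
P.C.B., Schmidt, P. and Shin, Y.} (1992): Testing the null hypothesis of
stationarity against the alternative of a unit root. {\em Journal of
Econometrics\/}, 54, 159-178.

\bibitem[Priestley and Subba Rao(1969)]{priestley:rao:1969}{\sc Priestley, M.B.
and Subba Rao, T.} (1969): A test for non-stationarity of time-series. {\em
Journal of the Royal Statistical Society, Series B\/}, 31, 140-149.

\bibitem[Ramdas(2026)]{ramdas:2026}{\sc Ramdas, A.} (2026): A complete
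characterization of sequential testability and change detectability in i.i.d.\
models. arXiv:2609.05752.

\bibitem[Ruf et al.(2023)]{ruf:2023}{\sc Ruf, J., Larsson, M., Koolen, W.M. and
Ramdas, A.} (2023): A composite generalization of Ville's martingale theorem
using e-processes. {\em Electronic Journal of Probability\/}, 28.
arXiv:2203.04485.

\bibitem[Ryabko(2012)]{ryabko:2012}{\sc Ryabko, D.} (2012): Testing composite
hypotheses about discrete ergodic processes. {\em Test\/}, 21, 317-329.

\bibitem[Shen and Wirjanto(2015)]{shen:wirjanto:2015}{\sc Shen, Y. and Wirjanto,
T.S.} (2015): Stationarity as a path property with applications in time series
analysis. arXiv:1505.01163.

\bibitem[V'yugin(1998)]{vyugin:1998}{\sc V'yugin, V.V.} (1998): Ergodic theorems
for individual random sequences. {\em Theoretical Computer Science\/}, 207,
343-361.

\end{thebibliography}
\end{document}
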